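\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mat}{\mathsf{m}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Edir}{E^{\mathrm{dir}}}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Number of Non-Alon Eigenvalues]
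{On the Number of Non-Alon Eigenvalues:\\ A Sharp Threshold for Ramanujan Base Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C50; Secondary 05C48, 05C80}

\begin{abstract}
Friedman and Kohler determined, up to a constant factor, the probability
that a random cover of a $d$-regular Ramanujan graph has a new eigenvalue
outside the Alon bound. We ask how much smaller the probability of $k$
such eigenvalues must be. The answer changes at
$\lambda_*=(d-1)^{3/4}+(d-1)^{1/4}$.

For $\lambda_*<\lambda<d$, a degree $n$ cover of a connected Ramanujan
graph has at most $\cM(\lambda)n$ new eigenvalues of absolute value above
$\lambda$, whatever the size of the base. For fixed $d\ge3$ the best
constant is $\exp\Theta(1/(\lambda-\lambda_*))$. On the other hand, for
every $k$ we construct a bipartite Ramanujan multigraph with a double
cover that has $k$ new eigenvalues above $\lambda_*$. Let $p_k$ be the
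probability, in the permutation model of large degree, of at least $k$
new eigenvalues of absolute value above $\lambda\in(2\sqrt{d-1},d)$. We
deduce that a bound $p_k\le p_1^{\gamma k}$, with $\gamma>0$ independent
of $k$ and of the Ramanujan base, holds if and only if
$\lambda>\lambda_*$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article concerns the new eigenvalues of covers of a $d$-regular
Ramanujan graph, $B$. Friedman and Kohler \cite{FK}, building on
\cite{Fr}, study the number of new eigenvalues whose absolute value
exceeds $\lambda=2\sqrt{d-1}+\epsilon$; let us call these \emph{outliers}.
They prove that for small $\epsilon$, a random cover of degree $n$ has an
outlier with probability proportional to $n^{-\tau}$, where $\tau$ is the
\emph{tangle power}. They also prove that, apart from an event of
arbitrarily small polynomial probability, outliers occur only when the
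cover contains one of finitely many small subgraphs, called
\emph{tangles}.

Since tangles are rare and local, one might expect each outlier to need a
tangle of its own. The probability, $p_k$, of at least $k$ outliers would
then be at most $p_1^{\gamma k}$ for a constant $\gamma>0$. We determine
exactly when the bound of \cite{FK} can be improved in this way, with
$\gamma$ independent of $k$ and of $B$. In the permutation model this is
possible if and only if $\lambda$ is larger than
$$
\lambda_*=(d-1)^{3/4}+(d-1)^{1/4}.
$$
For $\lambda\le\lambda_*$ the exponent need not grow with $k$ at all:
there is a constant $C=C(d,\lambda)$ such that for every $k$, some
Ramanujan base graph has $p_k\ge p_1^C$ for all large $n$.

The cause is a deterministic threshold. Above $\lambda_*$, a cover of a
Ramanujan graph has a bounded number of outliers per sheet, no matter how
large the base is. At $\lambda_*$, a double cover can already have
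arbitrarily many. We also find the rate of the transition. For fixed $d$,
the supremum of the $k$-th largest new eigenvalue, over all double covers
of Ramanujan graphs, is
\begin{equation}\label{eq_rate}
\lambda_*+\Theta(1/\log k).
\end{equation}
The base graphs in our examples satisfy the Ramanujan bound exactly. Like
those of \cite{MSS}, they are bipartite, are not explicit, and may have
multiple edges.

Let us compare this with earlier work. Since \cite{FK}, the probability
that an outlier exists has been estimated for a range of $\lambda$ by
Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV} for random regular
graphs. Parraud \cite{Pa} treats polynomials in random permutations, which
include random covers. The closest results we know on the \emph{number}
of outliers are the threshold rank inequalities of Buhai, Hua, Steurer and
V\'ari-Kakas \cite{BHSV} and of Anderson, Hopkins, Rajaraman and Steurer
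\cite{AHRS}; the latter applies to signings and covers. Their argument,
which comes from \cite{BRS}, takes tensor squares of eigenvectors and
compares $(\lambda/d)^2$ with the normalized second eigenvalue of the
base. For a Ramanujan base it requires $\lambda^2>2d\sqrt{d-1}$. This
threshold exceeds $\lambda_*$ for every $d\ge3$, by a factor that tends
to $\sqrt2$ as $d\to\infty$.

Our upper bound also takes tensor squares, but of non-backtracking
eigenvectors. It is a graph version of the Rankin--Selberg method, and
$\lambda_*$ corresponds to Selberg's bound $3/16=\frac34(1-\frac34)$
\cite{Se}. Most of this article is spent on the examples, which show that
for covers of Ramanujan graphs no method can do better.

Sections~\ref{se_defs} and~\ref{se_main} contain the definitions, the two
main results that we quote, and the statements of our theorems.
Section~\ref{se_upper} proves the upper bound. In Section~\ref{se_plant}
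we build Ramanujan graphs that carry a prescribed labelling, and in
Section~\ref{se_double} we turn labellings into double covers; this
already gives examples for every $\lambda<\lambda_*$.
Section~\ref{se_orth} reaches the rate \eqref{eq_rate} by means of a
random walk on the orthogonal group. Section~\ref{se_prob} returns to
random covers.

\section{Review of the Main Definitions}
\label{se_defs}

Throughout, $d\ge3$ is fixed, $q=d-1$, and $\lambda_*=q^{3/4}+q^{1/4}$.

\subsection{Graphs and Covers}

Our graphs may have multiple edges and whole-loops, but not the half-loops
of \cite{FK}. They are finite, except for the tree defined below. Each
edge gives two directed edges. We write $\Edir_G$ for the set of these,
and $e^-,e^+,\bar e$ for the tail, head and reverse of $e\in\Edir_G$. We
write $e\to e'$ if $e'$ starts at $e^+$ and $e'\ne\bar e$. The adjacency
matrix is $A_G$, and the \emph{Hashimoto matrix} is given by
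$(H_Gy)(e)=\sum_{e\to e'}y(e')$. The \emph{order} of $G$ is
$\ord(G)=\#E_G-\#V_G$, and $G$ is \emph{pruned} if all its degrees are at
least two.

By a \emph{Ramanujan graph} we mean a connected $d$-regular graph whose
adjacency eigenvalues, other than $\pm d$, lie in $[-2\sqrt q,2\sqrt q]$.

A cover $G\to B$ of degree $n$ has vertex set $V_B\times\{1,\dots,n\}$ and
is specified by one permutation for each edge of $B$. In the
\emph{permutation model}, $\cC_n(B)$, these permutations are uniform and
independent. The \emph{new eigenvalues} are those of $A_G$ on the
functions whose sum on each fibre is zero. We let $\Out_B(G;\lambda)$ be
the number of new eigenvalues of absolute value greater than $\lambda$,
with multiplicity. In \cite{FK} this is
${\rm NonAlon}_B(G;\lambda-2\sqrt q)$.

\subsection{Words and Subcritical Operators}

Let $\Gamma=\langle s_1,\dots,s_d\mid s_1^2,\dots,s_d^2\rangle$, with
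identity $o$. We view $\Gamma$ as the $d$-regular tree in which
$\{g,gs_i\}$ is an edge of \emph{colour} $i$. A graph that is a union of
$d$ perfect matchings carries a right action of $\Gamma$ on its vertices.
For operators $P_1,\dots,P_d$ and a reduced word $w=s_{i_1}\cdots s_{i_j}$,
we write $|w|=j$ and $P_w=P_{i_1}\cdots P_{i_j}$.

\begin{definition}
Operators $P_1,\dots,P_d$ are \emph{subcritical} on a common invariant
subspace if there are $C$ and $\rho<q^{-1/2}$ such that
$\|P_w\|\le C\rho^{|w|}$ on this subspace for all $w\in\Gamma$.
\end{definition}

The value $q^{-1/2}$ is the Kesten--Stigum threshold \cite{KS}.

\subsection{Short Cycles}

We use the following standard estimate twice.

\begin{lemma}\label{le_cycles}
Consider a random $d$-regular graph on $O(n)$ vertices formed as follows.
The half-edges are divided into sets of size at least $\beta n$, with
$\beta>0$ fixed. These sets are paired off, and the two sets of each pair
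are joined by an independent uniform perfect matching. Then for fixed
$\ell$ and $\epsilon>0$, with probability $1-e^{-\Omega(n\log n)}$ the
ball of radius $\ell$ is a tree at all but $\epsilon n$ vertices.
\end{lemma}

\begin{proof}
Otherwise there are $s=\lfloor\epsilon'n\rfloor$ disjoint cycles of length
at most $2\ell+1$, for a constant $\epsilon'>0$. We may decrease
$\epsilon'$ so that $(2\ell+1)s\le\beta n/2$. There are $O(n^j)$ possible
cycles of length $j$, and any $i\le\beta n/2$ given pairs of half-edges
are all matched with probability at most $(2/(\beta n))^i$. So the
expected number of such sets of $s$ cycles is at most $C^s/s!$.
\end{proof}

\section{The Main Theorems}
\label{se_main}

\subsection{Results That We Quote}

\begin{theorem}[Friedman--Kohler]\label{th_FK}
Let $B$ be Ramanujan, $\lambda>2\sqrt q$, and $j\ge1$. There is an $R$ for
which the following event has probability $O(n^{-j})$ in $\cC_n(B)$:
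$\Out_B(G;\lambda)>0$, and $G$ has no connected, pruned subgraph of
positive order with at most $R$ edges.
\end{theorem}

This follows from Theorems~3.3 and~3.7 of \cite{FK}, i.e., from
$\tau_{\rm alg}=+\infty$. Indeed, the tangles excluded there have finitely
many minimal members \cite[Lemma~9.2]{Fr}, and each of these is connected,
pruned and of positive order. We use Theorem~\ref{th_FK} only in
Section~\ref{se_prob}.

\begin{theorem}[{Marcus--Spielman--Srivastava
\cite[Theorems 3.3, 3.4, Lemma 3.5]{MSS}}]\label{th_MSS}
Let $A_1,\dots,A_s$ be real symmetric matrices indexed by a finite set
$V$. Let $\sigma_1,\dots,\sigma_s$ be independent permutation matrices,
each uniform among the permutations of some given subset of $V$. Put
$A=\sum_j\sigma_jA_j\sigma_j^T$. Then $\EE\det(x-A)$ has only real roots,
and with positive probability the second largest eigenvalue of $A$ is at
most the second largest of these roots.
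\end{theorem}

\subsection{Results on Arbitrary Covers}

\begin{theorem}\label{th_upper}
Let $\nu>q^{3/4}$, and put $\lambda=\nu+q/\nu$ and
$a=\lceil\log3/\log(\nu^2q^{-3/2})\rceil$. Let $G$ be a cover of degree
$n$ of a Ramanujan graph on $N$ vertices. If $f_1,\dots,f_k$ are real
orthonormal eigenvectors of $A_G$ whose eigenvalues have absolute value at
least $\lambda$, then
\begin{equation}\label{eq_fourth}
\sum_{x\in V_G}\Bigl(\sum_{i=1}^kf_i(x)^2\Bigr)^2\le d^8q^{2a}\,\frac kN .
\end{equation}
In particular, $k\le d^8q^{2a}n$.
\end{theorem}

Our main construction shows that this is sharp.

\begin{theorem}\label{th_example}
There is a $c=c(d)>0$ such that for every $k\ge2$, some bipartite
Ramanujan graph has a connected double cover with at least $k$ new
eigenvalues greater than $\lambda_*+c/\log k$.
\end{theorem}

Theorem~\ref{th_example} and the case $n=2$ of Theorem~\ref{th_upper} give
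\eqref{eq_rate}.

\begin{corollary}\label{co_M}
Let $\cM(\lambda)$ be the supremum of $\Out_B(G;\lambda)/n$ over all
Ramanujan graphs $B$ and all covers $G$ of all degrees $n$. Then
$\cM(\lambda)=\infty$ for $\lambda\le\lambda_*$. There are $c,C>0$,
depending only on $d$, such that
$$
\frac{c}{\lambda-\lambda_*}\le\log\cM(\lambda)\le\frac{C}{\lambda-\lambda_*}
\qquad\mbox{for }\lambda_*<\lambda<d .
$$
\end{corollary}

\subsection{Results on Random Covers}

With $B$ and $\lambda$ understood, set
$$
p_k(n)=\Prob_{G\in\cC_n(B)}\bigl[\Out_B(G;\lambda)\ge k\bigr],
\qquad N=\#V_B .
$$

\begin{theorem}\label{th_prob}
Let $2\sqrt q<\lambda<d$. There is a $c=c(d,\lambda)>0$ for which the
following statements hold, in each case for all $n\ge n_0(B,k,\lambda)$.
\begin{enumerate}
\item For every Ramanujan $B$ we have $n^{-dN/2}\le p_1(n)\le n^{-cN}$.
\item If $\lambda>\lambda_*$, then for every Ramanujan $B$ and every $k\ge1$,
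$$
n^{-kdN/2}\le p_k(n)\le n^{-ckN},
\qquad\mbox{and so}\qquad p_k(n)\le p_1(n)^{2ck/d}.
$$
\item If $\lambda\le\lambda_*$, then for every $k\ge1$ there is a bipartite
Ramanujan $B$ with
$$
p_k(n)\ge n^{-dN},\qquad\mbox{and so}\qquad p_k(n)\ge p_1(n)^{d/c}.
$$
\end{enumerate}
\end{theorem}

The graph in (3) has to depend on $k$; see the end of
Section~\ref{se_prob}.

\section{Proof of Theorem~\ref{th_upper}}
\label{se_upper}

Let $B$ be Ramanujan. For a function $Z$ from $\Edir_B$ to a Euclidean
space, let $Z_0$ be its orthogonal projection to the eigenspaces of $H_B$
for $\pm q$. Thus $Z_0$ is the average of $Z$; if $B$ is bipartite, the
average is taken separately over the edges in each of the two directions.

\begin{lemma}\label{le_CH}
For any integer $a\ge1$, the operator $M=(H_B/\sqrt q)^a$ satisfies
$$
\|M^2Z\|\le q^a\|Z_0\|+2\|MZ\|+\|Z\| .
$$
\end{lemma}

\begin{proof}
We use the block decomposition of $H_B$ from \cite{LP}. For an eigenvector
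$f$ of $A_B$ with eigenvalue $\lambda'$, put $f^\pm(e)=f(e^\pm)$. Then
\begin{equation}\label{eq_block}
H_Bf^-=qf^+,\qquad H_Bf^+=\lambda'f^+-f^- .
\end{equation}
As $f$ runs over an orthonormal eigenbasis, the spans of $f^+,f^-$ are
mutually orthogonal. On the complement of their sum, $H_B$ is the
orthogonal involution $(H_Bz)(e)=-z(\bar e)$. The values $\lambda'=\pm d$
give the eigenvalues $\pm q$. Every other $\lambda'$ gives the two roots
of $z^2-\lambda'z+q$, which have modulus $\sqrt q$.

So the complement of the $\pm q$ eigenspaces is an orthogonal sum of
invariant blocks. On each block, $M^2=\alpha M-\beta$ with $|\alpha|\le2$
and $|\beta|\le1$, by the Cayley--Hamilton theorem. On the $\pm q$
eigenspaces, $M^2=q^a$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_upper}]
Write the eigenvalue of $f_i$ as $\nu_i+q/\nu_i$ with $\nu\le|\nu_i|\le q$,
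and put $y_i=\nu_if_i^+-f_i^-$. By \eqref{eq_block}, applied in $G$, we
have $H_Gy_i=\nu_iy_i$. The $y_i$ are orthogonal, and $\|y_i\|^2\le d^3$.
Let $Y(e)\in\reals^k$ have coordinates $y_i(e)$, and let $D=\diag(\nu_i)$.
Then $\sum_{e\to e'}Y(e')=DY(e)$. This sum has $q$ terms, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_CS}
\sum_{e\to e'}Y(e')Y(e')^T\succeq q^{-1}DY(e)Y(e)^TD
\end{equation}
in the positive semidefinite order.

For $e\in\Edir_B$, let $Z(e)$ be the sum of $YY^T$ over the fibre of $e$.
We give matrices the Hilbert--Schmidt norm. Summing \eqref{eq_CS} over
fibres gives $H_BZ\succeq q^{-1}DZD$ at every edge. As $H_B$ has
non-negative entries,
$$
H_B^{j+1}Z\succeq q^{-1}D(H_B^jZ)D\succeq0\qquad(j\ge0).
$$
The norm is monotone on positive semidefinite matrices, and
$\|DXD\|\ge\nu^2\|X\|$ for every $X$. Hence
$\|H_B^{j+1}Z\|\ge(\nu^2/q)\|H_B^jZ\|$. By our choice of $a$,
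$\|M^2Z\|\ge3\|MZ\|\ge9\|Z\|$. Lemma~\ref{le_CH} now gives
$$
q^a\|Z_0\|\ge\|MZ\|-\|Z\|\ge2\|Z\| .
$$

We have $\sum_eZ(e)=\diag(\|y_i\|^2)$, and each average in $Z_0$ is over
at least $dN/2$ edges. So $\|Z_0\|^2\le2d^5k/N$, and
$$
\sum_{e\in\Edir_G}|Y(e)|^4\le\|Z\|^2\le d^5q^{2a}k/N .
$$
Finally, $\sum_{e^-=x}y_i(e)=(\nu_i^2-1)f_i(x)$ and $\nu_i^2-1\ge1$. Hence
$$
\Bigl(\sum_if_i(x)^2\Bigr)^2\le d^3\sum_{e^-=x}|Y(e)|^4,
$$
which proves \eqref{eq_fourth}. The bound on $k$ follows because the left
side of \eqref{eq_fourth} is at least $k^2/(nN)$.
\end{proof}

\section{Labelled Ramanujan Graphs}
\label{se_plant}

It is a familiar principle that a labelling planted below the
Kesten--Stigum threshold should create no outlying eigenvalue; see, for
example, \cite{BBKMW}. We need a form of it with no error term in the
eigenvalue bound.

\begin{lemma}\label{le_plant}
Let $\pi$ be a positive, rational probability measure on a finite set
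$\cA$. Let $Q_1,\dots,Q_d$ be rational stochastic matrices, reversible
with respect to $\pi$ and subcritical on the functions of mean zero. Then
there is a bipartite Ramanujan graph $B$, which is a union of $d$ perfect
matchings, and a labelling $\alpha\colon V_B\to\cA$, such that for a
uniform vertex $v$ and all $i,a,b$,
$$
\Prob[\alpha(v)=a,\ \alpha(vs_i)=b]=\pi(a)Q_i(a,b).
$$
\end{lemma}

We prove this by comparing the expected characteristic polynomial of a
random labelled graph with its expected matching polynomial.

\subsection{The Random Graph}

Let $n\to\infty$ along the multiples of a suitable integer. Take two
sides, each with $n$ vertices. Give each vertex a label $a$ and
\emph{targets} $b_1,\dots,b_d\in\cA$, so that each side has exactly
$n\pi(a)\prod_iQ_i(a,b_i)$ vertices with these data.

A \emph{class} of colour $i$ is a tuple $c=(\mbox{side},i,a,b)$ with
$Q_i(a,b)>0$. Let $V_c$ be the set of vertices on that side with label $a$
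and $i$-th target $b$, and let $\bar c=(\mbox{other side},i,b,a)$. By
reversibility, $\#V_c=\#V_{\bar c}$. Form $B$ by joining each pair
$V_c,V_{\bar c}$ with an independent uniform perfect matching. Every
outcome has the required label statistics, and Lemma~\ref{le_cycles}
applies to $B$.

Define a matrix $K$, indexed by classes, by
$K(c,c')=\#(V_{\bar c}\cap V_{c'})/\#V_c$ if $c,c'$ have different
colours, and $K(c,c')=0$ otherwise. For $c$ as above, the entry at
$c'=(\mbox{other side},i',b,b')$ with $i'\ne i$ is $Q_{i'}(b,b')$, and all
other entries vanish. So $\tr K^j=0$ for odd $j$. For even $j$ we have
$\tr K^j=2\sum_w\tr Q_w$, summed over the $q^j+q$ cyclically reduced words
of length $j$. Subcriticality gives $\tr Q_w=1+O(\rho^j)$, so
$$
\tr K^j=q^j+(-q)^j+O\bigl(1+(q\rho)^j\bigr).
$$
Since $\det(I-tK)=\exp(-\sum_jt^j\tr K^j/j)$ for small $t$, we conclude
that
\begin{equation}\label{eq_nozero}
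\frac{\det(I-tK)}{1-q^2t^2}\quad
\mbox{is analytic and has no zero for }|t|\le q^{-1/2}.
\end{equation}

\subsection{Matching Polynomials}

In the rest of this section $x\in[2\sqrt q,d]$, and we write $x=qt+1/t$
with $t\in[1/q,q^{-1/2}]$. For a loopless graph $J$ of maximum degree at
most $d$, let
$$
\mat(J)=\sum_{\text{matchings }M\text{ of }J}(-1)^{\#M}x^{\#V_J-2\#M},
\qquad g_J(v)=\frac{\mat(J-v)}{\mat(J)} .
$$
We recall the argument of Heilmann and Lieb \cite{HL}. The usual
recurrences for $\mat$ read
\begin{equation}\label{eq_rec}
g_J(v)=\Bigl(x-\sum_{e^-=v}g_{J-v}(e^+)\Bigr)^{-1},\qquad
\frac{\mat(J+uv)}{\mat(J)}=1-g_J(u)g_{J-u}(v).
\end{equation}
By induction on $\#V_J$ we have $\mat(J)>0$ and
$1/x\le g_J(v)\le t/(1-t^2)$, with $g_J(v)\le t$ when $v$ has degree at
most $q$. This has two consequences, both uniform in $x$.

\begin{enumerate}
\item[(M1)] Among such graphs, deleting a vertex or an edge changes $\mat$
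by a factor bounded above and below. In particular,
$\mat(B)=e^{O(n)}$, with a two-sided bound on the exponent.
\item[(M2)] Suppose that the ball of radius $\ell$ about $v$ is a tree, in
which the vertices at depths $1,\dots,\ell-1$ have degree $d$. As
$\ell\to\infty$, $g_J(v)$ tends to $t$ if $v$ has degree $q$, and to
$t/(1-t^2)$ if $v$ has degree $d$.
\end{enumerate}
For (M2), note that $y\mapsto1/(x-qy)$ is increasing on $[0,t]$. Its
iterates from $0$ increase to its smallest fixed point, $t$, and they do
so uniformly in $x$ by Dini's theorem.

\subsection{The Expected Characteristic Polynomial}

An \emph{arc} is a triple $(u,v,c)$ with $u\in V_c$ and $v\in V_{\bar c}$;
it is \emph{present} if the matching of $V_c$ with $V_{\bar c}$ pairs $u$
with $v$. A \emph{closed configuration} is a vertex-disjoint union,
possibly empty, of directed cycles of arcs. An \emph{open configuration}
has in addition one directed path, possibly a single vertex, disjoint from
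the cycles. In both cases consecutive arcs must have different colours.

Let $\chi(x)=\det(x-A_B)$, and let ${\rm cyc}(\cK)$ be the number of
cycles in a configuration $\cK$. Then
\begin{equation}\label{eq_expand}
\chi(x)=\sum_{\cK}(-1)^{{\rm cyc}(\cK)}\,\mat(B-V_\cK),
\end{equation}
summed over the closed configurations present in $B$. This is the
permutation expansion of the determinant, with the $2$-cycles that
traverse a single edge twice collected into $\mat$. The same expansion of
the cofactors shows that the sum over open configurations equals
$\mathbf 1^T{\rm adj}(x-A_B)\mathbf 1=2n\,\chi(x)/(x-d)$.

\begin{lemma}\label{le_cancel}
The expectation of each of these two sums is unchanged if we keep only the
configurations whose arcs have distinct classes.
\end{lemma}

\begin{proof}
Order the classes and the vertices. If $\cK$ repeats a class, take the
first such class and its two arcs with smallest tails. Exchange their
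heads to get $\cK'$. This preserves the colours entering and leaving each
vertex, and it is an involution on configurations. It changes the number
of cycles by one. The same exchange in $B$ is a measure-preserving
bijection from the event that $\cK$ is present to the event that $\cK'$ is
present, and it does not alter $B-V_\cK$. So the two terms cancel.
\end{proof}

The remaining configurations have bounded size. The \emph{shape} of one
records the cyclic sequence of classes on each cycle, and the sequence of
classes on the path. There are boundedly many shapes.

\begin{lemma}\label{le_shape}
Let $\cK$ be uniform among the configurations of a given shape, with $v_0$
vertices and $e_0$ arcs. Then, uniformly in $x$,
$$
\frac{\EE_\cK\,\EE[\mat(B-V_\cK)\mid\cK\mbox{ is present}]}{\EE\,\mat(B)}
\longrightarrow\Bigl(\frac t{1-t^2}\Bigr)^{v_0}(1-t^2)^{e_0}.
$$
\end{lemma}

\begin{proof}
Sample $B$ independently of $\cK$, and insert the arcs of $\cK$ one at a
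time. To insert an absent arc $(u,v,c)$, replace the pairs $uu'$ and $v'v$
of its matching by $uv$ and $v'u'$. Distinct arcs of $\cK$ use distinct
half-edges, so the resulting graph $B^\cK$ has the required conditional
law. The ratio in the lemma is therefore the mean of
$$
r=\mat(B^\cK-V_\cK)/\mat(B)
$$
when the law of $B$ is reweighted by $\mat(B)$.

By (M1), $r$ is bounded, and the reweighting multiplies probabilities by
at most $e^{O(n)}$. So Lemma~\ref{le_cycles} still holds after
reweighting. Each vertex of $\cK$ is chosen uniformly from a set of linear
size, subject only to distinctness. Hence for fixed $\ell$, with
probability $1-o(1)$ the balls of radius $\ell$ about these vertices in
$B$ are disjoint trees.

In that case $B^\cK-V_\cK$ is obtained from $B$ by deleting the $v_0$
centres and then adding $e_0$ edges between their former neighbours, each
neighbour being used at most once. By (M2) and \eqref{eq_rec}, as
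$\ell\to\infty$ each deletion contributes a factor $t/(1-t^2)$ to $r$, and
each addition contributes a factor $1-t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le_plant}]
The number of closed configurations of a given shape is
$(1+o(1))\prod\#(V_{\bar c}\cap V_{c'})$, where the product is over
consecutive classes $c,c'$. Each is present with probability
$(1+o(1))\prod(\#V_c)^{-1}$, and each has $v_0=e_0$. So
\eqref{eq_expand} and Lemmas~\ref{le_cancel} and~\ref{le_shape} give
$$
\frac{\EE\chi(x)}{\EE\,\mat(B)}\longrightarrow
\sum_{\text{closed shapes}}(-1)^{\rm cyc}\prod tK(c,c')=\det(I-tK).
$$

An open shape has one more vertex than arcs, so the number of its
configurations times their probability is asymptotic to a constant times
$n$. Hence
$$
\frac{\EE[\chi(x)/(x-d)]}{\EE\,\mat(B)}
$$
converges uniformly on $[2\sqrt q,d]$ to a continuous function. For $x<d$
this function must equal $\det(I-tK)/(x-d)$. Since $x-d=(1-t)(1-qt)/t$,
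\eqref{eq_nozero} shows that it has no zero on the closed interval.

Also $\chi(x)>0$ for $x>d$. So for large $n$, the polynomial $\EE\chi$ has
a simple root at $d$ and no other root in $[2\sqrt q,\infty)$. By
Theorem~\ref{th_MSS}, some outcome $B$ has second eigenvalue less than
$2\sqrt q$. This $B$ is connected, and being bipartite it is Ramanujan.
\end{proof}

\section{Double Covers from Markov Operators}
\label{se_double}

Let $\Omega$ be the cube $\{\pm1\}^k$ or the orthogonal group $O(k)$, with
its Haar probability measure. We call a function on $\Omega$ even or odd
with respect to the sign change $g\mapsto-g$. Below, the even functions
control the base graph and the odd functions give new eigenvalues.

\begin{lemma}\label{le_double}
Let $P_1,\dots,P_d$ be compact, self-adjoint Markov operators on
$L^2(\Omega)$ that commute with the sign change. Suppose that
\begin{enumerate}
\item[(i)] they are subcritical on the even functions of mean zero, and
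\item[(ii)] there are real odd functions $f_1,\dots,f_k$ and
$\vartheta\in(q^{-1/2},1)$ such that
$\langle f_a,P_wf_b\rangle=\delta_{ab}\vartheta^{|w|}$ for all
$w\in\Gamma$.
\end{enumerate}
Then for any $\lambda<q\vartheta+1/\vartheta$, some bipartite Ramanujan
graph has a double cover with at least $k$ new eigenvalues greater than
$\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many correlations suffice.} Put
$\gamma(j,j')=\sum\vartheta^{\dist(u,v)}$, summed over $u,v\in\Gamma$ with
$|u|=j$ and $|v|=j'$. The pairs whose longest common prefix has length $i$
contribute $(q\vartheta)^{j+j'}$ times a factor that is
$O((q\vartheta^2)^{-i})$. This factor does not depend on $j,j'$ once both
exceed $i$. As $q\vartheta^2>1$, we get
$\gamma(j,j')\sim C(q\vartheta)^{j+j'}$ for $j,j'\to\infty$, with $C>0$.
So we can fix $j\ge2$ with
$$
\gamma(j,j+1)+q\gamma(j,j-1)>\lambda\gamma(j,j).
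$$

Put $R=2j+1$. Suppose that $G$ is a union of $d$ perfect matchings, and
that functions $\tilde f_1,\dots,\tilde f_k$ on $V_G$ satisfy
\begin{equation}\label{eq_corr}
\EE_{x\in V_G}\bigl[\tilde f_a(x)\tilde f_b(xw)\bigr]
=\delta_{ab}\vartheta^{|w|}\qquad(|w|\le R).
\end{equation}
Then the functions $F_a(x)=\sum_{|u|=j}\tilde f_a(xu)$ satisfy
$$
\EE[F_aF_b]=\delta_{ab}\gamma(j,j),\qquad
\EE[F_a\,A_GF_b]=\delta_{ab}\bigl(\gamma(j,j+1)+q\gamma(j,j-1)\bigr).
$$
So $A_G-\lambda$ is positive definite on their $k$-dimensional span. This
remains true if \eqref{eq_corr} holds only up to a sufficiently small
error, which does not depend on $G$.

\emph{Step 2: discretization.} Take nested finite partitions of $\Omega$
that generate its $\sigma$-algebra up to null sets, with cells of equal
measure that the sign change permutes without fixed points. (For the cube,
take the points.) Let $\mathsf E$ denote the corresponding conditional
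expectations. Then $\mathsf Ef_a\to f_a$, and
$\mathsf EP_i\mathsf E\to P_i$ in norm because $P_i$ is compact.

Each $\mathsf EP_i\mathsf E$ is a symmetric stochastic matrix that
commutes with the sign change. Such matrices form a rational polytope, so
we may approximate it by a rational one. Condition (i) survives small
perturbations, since by submultiplicativity it follows from
$\|P_w\|<q^{-|w|/2}$ for the words of a single length. We may therefore
assume that $\Omega$ is a finite set with a free sign change, that the
$P_i$ are rational and satisfy (i), and that (ii) holds for $|w|\le R$ up
to the error allowed in Step~1.

\emph{Step 3: the base graph.} Let $(X_g)_{g\in\Gamma}$ be the
tree-indexed Markov chain on $\Omega$ with uniform marginals and
transition matrix $P_i$ across edges of colour $i$. The \emph{view} from
$g$ is the function $\omega_g(u)=X_{gu}$, defined for $|u|\le R$. Given
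the values on a ball, the branches at its centre are independent. So the
views along a geodesic form a Markov chain, whose transitions commute with
the sign change.

Let $\cA$ be the set of pairs $\{\omega,-\omega\}$ of views of positive
probability, let $\pi$ be their law, and let $Q_i$ be their transition
matrix across an edge of colour $i$. These are rational. Each $Q_i$ is
reversible, since left multiplication by $s_i$ preserves the law of $X$
and exchanges $o$ with $s_i$.

Let $|w|\ge2R$, and write $w=uw'u'$ in reduced form with $|u|=|u'|=R$. For
even functions $\varphi,\psi$ of a view, of mean zero, the Markov property
gives
$$
\EE[\varphi(\omega_o)\psi(\omega_w)]=\langle\varphi',P_{w'}\psi'\rangle,
$$
where $\varphi'=\EE[\varphi(\omega_o)\mid X_u]$ and
$\psi'=\EE[\psi(\omega_w)\mid X_{uw'}]$. The functions $\varphi',\psi'$
are even, have mean zero, and have norms at most those of $\varphi,\psi$.
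So the $Q_i$ are subcritical, and Lemma~\ref{le_plant} provides a
Ramanujan graph $B$ with a labelling $\alpha$.

\emph{Step 4: the cover.} Let
$V_G=\{(v,\omega):v\in V_B,\ \omega\in\alpha(v)\}$. The pair of labels
$\alpha(v),\alpha(vs_i)$ has positive probability. So for each
$\omega\in\alpha(v)$, exactly one $\omega'\in\alpha(vs_i)$ satisfies
$\omega'(u)=\omega(s_iu)$ wherever both sides are defined. Setting
$(v,\omega)s_i=(vs_i,\omega')$ defines a double cover $G\to B$.

Put $\tilde f_a(v,\omega)=f_a(\omega(o))$. By induction on $|w|\le R$, we
have $\tilde f_a((v,\omega)w)=f_a(\omega(w))$. For a uniform vertex
$(v,\omega)$, the view $\omega$ has the law of $\omega_o$. So the left
side of \eqref{eq_corr} equals $\langle f_a,P_wf_b\rangle$. As $f_a$ is
odd, $F_a$ has sum zero on every fibre. Step~1 and the min-max principle
complete the proof.
\end{proof}

The simplest application uses the noisy cube, a standard source of
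examples with many large eigenvalues (compare \cite{KV}). Let every $P_i$
flip the coordinates of $\{\pm1\}^k$ independently with probability
$(1-\vartheta)/2$. A product of $j$ distinct coordinates has eigenvalue
$\vartheta^j$. So (ii) holds for the coordinate functions, and (i) holds
when $\vartheta^2<q^{-1/2}$. Letting $\vartheta$ increase to $q^{-1/4}$,
we obtain $k$ new eigenvalues above any given $\lambda<\lambda_*$.

\section{Proof of Theorem~\ref{th_example}}
\label{se_orth}

To pass $\lambda_*$, the products $f_af_b$ must decorrelate faster than
$\vartheta^{2|w|}$. We achieve this with a walk on $O(k)$ that keeps the
inner products among nearby sites exactly fixed, and chooses each new
direction orthogonal to the recent ones. This produces a negative feedback
on quadratic functions. Its strength is of order $1/\log k$ when
``nearby'' means within a distance of order $\log k$.

Throughout this section $L\ge19$ is odd, $\Lambda=q^{L/2}$, and
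$\eta=\Lambda/k$. We assume that $\theta>0$ and $k$ satisfy
\begin{equation}\label{eq_params}
1\le\theta^2\sqrt q\le e^{1/L},\qquad \eta L\le\epsilon_0,
\end{equation}
where $\epsilon_0=\epsilon_0(d)>0$ is sufficiently small. In particular
$\theta^2\le3/4$. Constants in $O(\cdot)$ depend only on $d$. A constant
denoted $C'$ may depend on all the parameters, but not on the word under
consideration or on its length.

\subsection{Some Partial Isometries}

Take unit vectors $x_g$, $g\in\Gamma$, spanning a real Hilbert space, with
$\langle x_g,x_{g'}\rangle=\theta^{\dist(g,g')}$. This kernel, used by
Haagerup \cite{Ha}, is the covariance of a non-degenerate Gaussian Markov
chain on the tree, so the $x_g$ are linearly independent. The group
$\Gamma$ acts orthogonally by $gx_u=x_{gu}$. For a finite subtree $S$, let
$\Pi_S$ be the orthogonal projection onto the span of the $x_g$ with
$g\in S$. If $u'$ is the vertex of $S$ nearest to $u$, then comparing
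inner products shows that
\begin{equation}\label{eq_proj}
\Pi_Sx_u=\theta^{\dist(u,u')}x_{u'} .
\end{equation}

Let $S_i$ consist of the vertices within distance $L/2$ of the midpoint of
the edge $\{o,s_i\}$. Let $\Pi_i=\Pi_{S_i}$, let $W_i$ be its range, and
put $T_i=s_i\Pi_i$. Since $s_iS_i=S_i$, the operator $T_i$ is symmetric
and $T_i^2=\Pi_i$. A ball of radius $r$ about a vertex or a midpoint
contains at most $3q^r$ vertices, so $m=\dim W_i\le3\Lambda$. By
\eqref{eq_params} we have $k\ge4dm$, and we regard $W_1+\dots+W_d$ as a
subspace of $\reals^k$.

\begin{lemma}\label{le_geom}
For all $w$ we have $\langle x_o,T_wx_o\rangle=\theta^{|w|}$. If
$|w|=j+1$, then $h_j=\|T_w\|_{\HS}^2$ depends only on $j$, and
$h_j\le3\Lambda\theta^{2j}$. If moreover $j\ge L$, then
$$
T_w=\theta^{j-L}yz^T,
$$
where $y$ and $z$ are unit vectors determined by the first $L$ and by the
last $L$ letters of $w$, respectively.
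\end{lemma}

\begin{proof}
Let $S^0,\dots,S^j$ be the balls of radius $L/2$ about the midpoints of
the successive edges from $o$ to $w$. Then
$T_w=\Pi_{S^0}\cdots\Pi_{S^j}w$. For $a<b<c$, every geodesic from $S^a$ to
$S^c$ meets $S^b$, so \eqref{eq_proj} gives
$\Pi_{S^a}\Pi_{S^b}\Pi_{S^c}=\Pi_{S^a}\Pi_{S^c}$. Hence
$T_w=\Pi_{S^0}\Pi_{S^j}w$. This gives the first claim, because $o\in S^0$
and $w\in S^j$. By the symmetry of the tree, $h_j$ depends only on $j$.

If $j\le L$, then $S^0\cap S^j$ is a ball of radius $(L-j)/2$. By
\eqref{eq_proj}, the range of the contraction $T_w$ lies in the span of
this ball. So $h_j\le3q^{(L-j)/2}\le3\Lambda\theta^{2j}$. If $j\ge L$,
then the nearest vertices $u\in S^0$ and $v\in S^j$ are at distance $j-L$,
and $\Pi_{S^0}\Pi_{S^j}=\theta^{j-L}x_ux_v^T$. We take $y=x_u$ and
$z=x_{w^{-1}v}$, and note that $\theta^{-2L}\le\Lambda$.
\end{proof}

\subsection{A Random Walk on the Orthogonal Group}

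Let $O_i$ be a Haar distributed orthogonal map of
$W_i^\perp\subset\reals^k$, extended by zero on $W_i$. Then
$\xi_i=T_i+O_i$ lies in $O(k)$ and has the same law as its inverse. So
$$
(\hat P_if)(g)=\EE f(g\xi_i)
$$
is a self-adjoint Markov operator on $L^2(O(k))$ that commutes with the
sign change.

We use the following classical facts; see \cite{GW}. Call a tensor in
$(\complex^k)^{\otimes p}$ \emph{traceless} if it is orthogonal to all
tensors that have the identity matrix as a factor in two of the positions.
Let $\cT_p$ be the space of traceless tensors, and let $\Theta$ be the
orthogonal projection onto it. Every irreducible representation of $O(k)$
is the image of some $\cT_p$ under the Young symmetrizer of a partition
$\mu$ of $p$. In this representation $-I$ acts by $(-1)^p$, and the
Laplacian $\Delta$ of $O(k)$ acts by
\begin{equation}\label{eq_casimir}
\sum_a\mu_a(\mu_a+k-2a).
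\end{equation}
By the Peter--Weyl theorem, $\hat P_i$ acts on the corresponding part of
$L^2(O(k))$ as $\EE[\xi_i^{\otimes p}]$ does on this subspace of $\cT_p$.
We call $p$ the \emph{degree}.

The next lemma is a matrix form of Laplace's integral for the Legendre
polynomials. Choose a real matrix $J_i$ that vanishes on $W_i$ and has
$J_iJ_i^T=\Pi_i$. Put
$$
Y_i=T_i+\sqrt{-1}\,J_iO_i .
$$

\begin{lemma}\label{le_laplace}
We have $\EE[\xi_i^{\otimes p}]\,\Theta=\Theta\,\EE[Y_i^{\otimes p}]$.
Consequently:
\begin{enumerate}
\item the norm of $\hat P_w$ in degree $p$ is at most
$\|\EE[Y_w^{\otimes p}]\|$, where the factors of $Y_w$ are independent;
\item $\hat P_i$ vanishes on the representations for which $\mu$ has more
than $m$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $(T_i+O_i)^{\otimes p}$, and consider a term with $b$ factors
$O_i$. The range of $\EE[O_i^{\otimes b}]$ consists of invariant tensors
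on $W_i^\perp$. By the first fundamental theorem of invariant theory,
these are spanned by products of copies of the $2$-tensor $I-\Pi_i$,
placed along a pairing of the $b$ positions. Applying $\sqrt{-1}\,J_i$ in
all $b$ positions replaces each copy by $-\Pi_i$. The change is a sum of
tensors with a factor $I$, which $\Theta$ annihilates. So
$\Theta\,\EE[\xi_i^{\otimes p}]=\Theta\,\EE[Y_i^{\otimes p}]$, and
$\Theta$ commutes with $\xi_i^{\otimes p}$.

Iterating the identity gives (1). For (2), the range of $Y_i$ lies in the
$m$-dimensional space $W_i\otimes\complex$. A Young symmetrizer with more
than $m$ rows annihilates the $p$-th tensor power of this space, and it
commutes with $\Theta$ and with $\xi_i^{\otimes p}$.
\end{proof}

In the next two proofs we fix an infinite sequence of colours, with no two
consecutive ones equal. We abuse notation by writing $T_a,\Pi_a,Y_a$,
etc., for the objects attached to its $a$-th term, and we put
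$T_{j,a}=T_jT_{j-1}\cdots T_a$. Thus $\|T_{j,a}\|_{\HS}^2=h_{j-a}$.

\subsection{A Bound in Every Degree}

\begin{lemma}\label{le_moment}
There is an absolute constant $C_0$ such that the norm of $\hat P_w$ in
degree $p\ge2$ is at most $C'(\theta+C_0\sqrt{p\eta})^{p|w|}$.
\end{lemma}

\begin{proof}
Let $z_0$ be a unit vector and $z_j=Y_jz_{j-1}$. Then
$$
z_j=T_{j,1}z_0+\sqrt{-1}\sum_{a=1}^jT_{j,a+1}J_aO_az_{a-1},
$$
where $T_{j,j+1}=I$. A coordinate of a uniform unit vector in dimension
$k-m\ge k/2$ has $L^p$ norm at most $C\sqrt{p/k}$, with $C$ absolute. So
for a fixed real matrix $M$ and a fixed complex vector $z$, Minkowski's
inequality bounds the $L^p$ norm of $|MO_az|$ by
$2C\sqrt{p/k}\,\|M\|_{\HS}|z|$.

Here $O_a$ is independent of $z_{a-1}$, and
$\|T_{j,a+1}J_a\|_{\HS}^2=h_{j-a}$. Let $u_j$ be the $L^p$ norm of
$|z_j|$. By Lemma~\ref{le_geom},
$$
u_j\le C'\theta^j+C_0\sqrt{p\eta}\sum_{a=1}^j\theta^{j-a}u_{a-1}.
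$$
Induction gives $u_j\le C'(\theta+C_0\sqrt{p\eta})^j$. Letting $z_0$ run
over a basis bounds $\EE\|Y_j\cdots Y_1\|^p$, and
Lemma~\ref{le_laplace}(1) completes the proof.
\end{proof}

\subsection{The Gain in Degree Two}

\begin{lemma}\label{le_two}
The norm of $\hat P_w$ in degree $2$ is at most $C'\rho_2^{|w|}$, where
$\rho_2=\theta^2/(1+\eta/20)$.
\end{lemma}

\begin{proof}
Identify $2$-tensors with matrices. Let $\|M_0\|_{\HS}=1$ and
$M_j=\EE[Y_jM_{j-1}Y_j^T]$. By Lemma~\ref{le_laplace}(1), it suffices to
show that $\|M_j\|\le C'\rho_2^j$. Averaging over $O_j$ gives
$$
M_j=T_jM_{j-1}T_j-b_j\Pi_j,\qquad
b_j=\frac{\tr((I-\Pi_j)M_{j-1})}{k-m},
$$
and hence
\begin{equation}\label{eq_unroll}
M_j=T_{j,1}M_0T_{j,1}^T-\sum_{a=1}^jb_aT_{j,a}T_{j,a}^T .
\end{equation}
Put $r_j=\tr(T_{j,1}M_0T_{j,1}^T)$. Multiplying \eqref{eq_unroll} by
$I-\Pi_{j+1}$ and taking traces, we obtain the renewal equation
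$$
(k-m)b_{j+1}+\sum_{a=1}^jb_a(h_{j-a}-h_{j-a+1})=r_j-r_{j+1}\qquad(j\ge0).
$$
In terms of power series in $v$, it says that
\begin{equation}\label{eq_gf}
D(v)\sum_{j\ge1}b_j\theta^{-2j}v^j
=\sum_{j\ge0}(r_j-r_{j+1})\theta^{-2j-2}v^{j+1},
\end{equation}
where
$$
D(v)=k-m+\sum_{j\ge0}g_jv^{j+1},\qquad g_j=(h_j-h_{j+1})\theta^{-2j-2}.
$$

By Lemma~\ref{le_geom}, $g_j=O(\Lambda)$ for all $j$. For $j\ge L$, $g_j$
has the constant value
$$
g=(1-\theta^2)\theta^{-2L-2}\ge\Lambda/9 .
$$
So $(1-v)D(v)$ is a polynomial, which does not depend on the colours. For
$|v|\le1+1/L$ we have $D(v)=k+O(L\Lambda)+g/(1-v)$, that is,
$$
(1-v)D(v)=g-k(v-1)\bigl(1+O(\eta L)\bigr).
$$
If $\epsilon_0$ is small, any zero in this disc has real part at least
$1+g/(2k)\ge1+\eta/18$. Thus there is no zero with $|v|\le1+\eta/20$.

By Lemma~\ref{le_geom} again, the coefficients on the right of
\eqref{eq_gf} are constant for $j\ge L+1$. Multiplying that side by $1-v$
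therefore gives a polynomial of degree at most $L+2$, with coefficients
bounded by $C'$. Cauchy's estimate on the circle $|v|=1+\eta/20$ now gives
$|b_j|\le C'\rho_2^j$.

Finally, let $j>L$. The first term of \eqref{eq_unroll} and all its terms
with $a\le j-L$ are multiples of the same matrix
$yy^T=T_{j,j-L}T_{j,j-L}^T$. So $M_j=\beta_jyy^T+M_j'$ with
$\|M_j'\|\le C'\rho_2^j$. We have
$\tr((I-\Pi_{j+1})yy^T)=h_L-h_{L+1}=1-\theta^2$, so
$$
(1-\theta^2)\beta_j=(k-m)b_{j+1}-\tr((I-\Pi_{j+1})M_j').
$$
Hence $|\beta_j|\le C'\rho_2^j$ as well.
\end{proof}

\subsection{Choice of the Parameters}

Lemma~\ref{le_moment} is of no use in very large degrees, so we damp these
with a small amount of heat flow.

\begin{proof}[Proof of Theorem~\ref{th_example}]
Choose $c_1>0$ with $q^{-1/5}+C_0\sqrt{c_1}\le q^{-1/6}$. For a small
constant $\epsilon=\epsilon(d)>0$ and large odd $L$, put
$$
k=\lceil L\Lambda/\epsilon\rceil,\qquad
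\sigma=\frac{2\eta\log q}{c_1},\qquad
\delta=\frac{\eta}{100},\qquad
\theta=q^{-1/4}e^{\sigma+\delta}.
$$
Since $\eta\le\epsilon/L$, the conditions \eqref{eq_params} hold if
$\epsilon$ is small enough. Also $\theta\le q^{-1/5}$ for large $L$. Let
$$
P_i=e^{-\sigma\Delta/(k-1)}\hat P_i .
$$
The heat operator is compact and commutes with translations. So the $P_i$
are compact, self-adjoint Markov operators that commute with the sign
change. We check the hypotheses of Lemma~\ref{le_double}.

The even functions of mean zero are spanned by the representations of even
degree $p\ge2$. There are three cases.
\begin{enumerate}
\item If $p=2$, then \eqref{eq_casimir} is at least $2k-4$. By
Lemma~\ref{le_two}, $\|P_w\|\le C'\rho^{|w|}$, where for large $L$
$$
\rho=\rho_2\,e^{-\sigma(2k-4)/(k-1)}
=q^{-1/2}\,\frac{e^{\eta/50+2\sigma/(k-1)}}{1+\eta/20}<q^{-1/2}.
$$
\item If $4\le p\le c_1/\eta$, then $\|P_w\|\le C'q^{-2|w|/3}$ by
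Lemma~\ref{le_moment}. There are finitely many such $p$.
\item If $p>c_1/\eta$, then by Lemma~\ref{le_laplace}(2) we need only
consider $\mu$ with at most $m$ rows. For these, \eqref{eq_casimir} is at
least $p(k-2m)\ge p(k-1)/2$. So $\|P_i\|\le e^{-\sigma p/2}\le1/q$.
\end{enumerate}
This proves (i).

For (ii), let $f_a(g)$ be $\sqrt k$ times the $a$-th coordinate of $gx_o$.
These functions are odd, and $\Delta f_a=(k-1)f_a$. By Schur orthogonality
and Lemma~\ref{le_geom},
$$
\langle f_a,P_wf_b\rangle
=\delta_{ab}\,e^{-\sigma|w|}\langle x_o,T_wx_o\rangle
=\delta_{ab}\vartheta^{|w|},\qquad\vartheta=q^{-1/4}e^\delta .
$$
We have $q\vartheta+1/\vartheta>\lambda_*+(q^{3/4}-q^{1/4})\delta$, and
$\delta$ is of order $1/L$, hence of order $1/\log k$. So
Lemma~\ref{le_double} gives the required eigenvalues for these values of
$k$. Consecutive values have bounded ratio, so we obtain every $k\ge2$ by
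rounding up and decreasing $c$.

The cover is connected. Otherwise its new spectrum would be the spectrum
of $B$, which has only one eigenvalue above $2\sqrt q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_M}]
Theorem~\ref{th_example} shows that $\cM(\lambda)=\infty$ for
$\lambda\le\lambda_*$. The upper bound follows from
Theorem~\ref{th_upper}, in which $a=O(1/(\lambda-\lambda_*))$. For
$\lambda$ near $\lambda_*$, the lower bound is Theorem~\ref{th_example}
with $k=\lfloor e^{c/(\lambda-\lambda_*)}\rfloor$. For the remaining
$\lambda<d$ it is enough that $\cM(\lambda)\ge2$, as one sees from many
disjoint copies of a bipartite base graph.
\end{proof}

\section{Proof of Theorem~\ref{th_prob}}
\label{se_prob}

Theorem~\ref{th_upper} says that the eigenvectors of many outliers are
jointly spread out. We now use Theorem~\ref{th_FK} to show that in a
random cover they are very likely to be localized.

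\subsection{Localization of the Outliers}

\begin{lemma}\label{le_local}
Let $B$ be Ramanujan, let $\lambda>2\sqrt q$, and put
$\kappa=(\lambda-2\sqrt q)/(4d)$. Fix an integer $\tau\ge1$. With
probability $1-O(n^{-\tau})$, a cover $G\in\cC_n(B)$ has a set $U$ of at
most $4(\tau-1)$ vertices such that
$$
\sum_{x\in U}f(x)^2\ge\kappa
$$
for every real, unit, new eigenvector $f$ whose eigenvalue has absolute
value above $\lambda$.
\end{lemma}

\begin{proof}
Put $\lambda'=(\lambda+2\sqrt q)/2$, and take $R$ from
Theorem~\ref{th_FK} for $\lambda'$ and $j=3\tau$. Call a subgraph
\emph{bad} if it is connected, pruned, of positive order, and has at most
$R$ edges. We shall remove all bad subgraphs by switching a few edges.

A fixed graph $S$ occurs in $G$ with probability $O(n^{-\ord(S)})$, by a
first moment count. So with probability $1-O(n^{-\tau})$, no subgraph with
at most $\tau R$ edges has order $\tau$ or more. We assume this. We also
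assume, by Lemma~\ref{le_cycles}, that the ball of radius $R+3$ is a tree
at all but $n/2$ vertices.

Adding a bad subgraph to a graph that does not contain it raises the order
by at least one. This is clear if the two are disjoint. Otherwise, each
added vertex carries at least two added half-edges, and some old vertex
carries at least one. It follows that the union, $\Psi$, of all bad
subgraphs has order at most $\tau-1$. Each component of $\Psi$ has
positive order. So we can delete a set $E_0$ of $\ord(\Psi)$ edges and
leave each component connected and of order zero. Then $G-E_0$ has no bad
subgraph.

Orient each $e\in E_0$, and choose a directed edge $e'$ in the same fibre.
For large $n$ we can do this so that the balls of radius $R+2$ about the
edges $e'$ are disjoint trees that avoid the endpoints of $E_0$. Exchange
the heads of $e$ and $e'$, for each $e$, to obtain a cover $G'$. Each new
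edge leads into one half of one of these trees, so it lies in no pruned
subgraph with at most $R$ edges. Hence $G'$ has no bad subgraph.

All covers are equally likely, and a given $G'$ arises from $O(n^{2\tau})$
covers $G$. By Theorem~\ref{th_FK}, we therefore have
$\Out_B(G';\lambda')=0$ except with probability $O(n^{2\tau-3\tau})$.

Let $U$ be the set of endpoints of the exchanged edges. The matrix
$A_G-A_{G'}$ is supported on $U\times U$ and has norm at most $2d$. The
two covers have the same fibres, so for $f$ as in the statement,
$$
\lambda-\lambda'\le|\langle f,(A_G-A_{G'})f\rangle|
\le2d\sum_{x\in U}f(x)^2 .
$$
This is the required bound.
\end{proof}

\subsection{The Probability Bounds}

\begin{proof}[Proof of Theorem~\ref{th_prob}]
We begin with the lower bounds. The graph $B$ has $dN/2$ edges. So for
$n\ge s$, the first $s$ sheets of $G$ form a prescribed cover of degree
$s$ with probability at least $n^{-sdN/2}$. Prescribing $k$ disjoint
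copies of $B$, with $n>k$, gives $k$ new eigenvalues equal to $d$. This
proves the lower bounds in (1) and (2). For (3), prescribe the double
cover of Theorem~\ref{th_example}. Its new eigenvectors, extended by zero,
are new eigenvectors of $G$.

For the upper bounds, suppose that $G$ has $k$ outliers and that $U$
satisfies the inequality of Lemma~\ref{le_local}. We claim that
\begin{equation}\label{eq_U}
\#U\ge c'kN,\qquad c'=c'(d,\lambda)>0,
\end{equation}
provided that $\lambda>\lambda_*$ or $k=1$.

If $\lambda>\lambda_*$, apply \eqref{eq_fourth} to orthonormal
eigenvectors of the outliers. The Cauchy--Schwarz inequality gives
$$
(k\kappa)^2\le\Bigl(\sum_{x\in U}\sum_{i=1}^kf_i(x)^2\Bigr)^2
\le(\#U)\,d^8q^{2a}k/N,
$$
which is \eqref{eq_U}.

If $k=1$, let $\Phi(v)$ be the norm of the restriction of $f_1$ to the
fibre of $v\in V_B$. Then $\|\Phi\|=1$, and $A_B\Phi\ge\lambda\Phi$
pointwise by the triangle inequality. Since $B$ is Ramanujan, $A_B^j\Phi$
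is the sum of a vector with entries at most $d^j\sqrt{2/N}$ in absolute
value and a vector of norm at most $(2\sqrt q)^j$. Restricting to the
image of $U$ in $B$, we obtain
$$
\lambda^j\sqrt\kappa\le d^j\sqrt{2(\#U)/N}+(2\sqrt q)^j .
$$
Choosing $j$ with $\lambda^j\sqrt\kappa\ge2(2\sqrt q)^j$ gives
\eqref{eq_U}.

Now put $c=c'/5$, and let $\tau$ be the least integer greater than $ckN$.
Then $4(\tau-1)<c'kN$. So Lemma~\ref{le_local} and \eqref{eq_U} give
$p_k(n)=O(n^{-\tau})$, which is at most $n^{-ckN}$ for large $n$. The
comparisons with $p_1(n)$ in (2) and (3) follow from (1).
\end{proof}

Orthonormal vectors satisfy $\sum_if_i(x)^2\le1$ at every vertex, so $k$
outliers force $\#U\ge\kappa k$ for any $\lambda>2\sqrt q$. Hence
$p_k(n)=O(n^{-\kappa k/4})$ for each fixed Ramanujan $B$. This is why the
base graph in Theorem~\ref{th_prob}(3) must grow with $k$. We have not
determined how fast it must grow, nor the constant in \eqref{eq_rate}.

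\end{document}
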